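# One Switch per Relay: A Short Proof of Optimal Simple Scheduling in Gaussian Half-Duplex Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzeldin, Cardone, Fragouli and Tuninetti expressed the approximate capacity of a Gaussian Half-Duplex (HD) line network with $N$ relays in closed form. They also gave an $O(N^2)$ algorithm for finding a *simple* schedule, i.e., one that uses at most $N+1$ listen/transmit states. This paper gives a short, self-contained proof of their theorem. Each relay divides its time as it would if it were the only relay, with odd relays listening first and even relays transmitting first. This schedule is simple because each relay switches once within a frame. It is optimal because the two ends of each link reserve nested time intervals for that link. The schedule attains the approximate capacity exactly, for all non-negative real link capacities, and can be listed in $O(N^2)$ time with unit-cost arithmetic.

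## I. Introduction

An HD relay must divide its time between listening and transmitting. With $N$ relays, a schedule is therefore a probability distribution on $2^N$ states. For line networks, Ezzeldin et al. [1] showed that an optimal schedule with at most $N+1$ states can be found efficiently, and that its rate is determined by the weakest pair of consecutive links. Their proof turns integer link capacities into a multigraph, colors its edges and merges the colors into states. Rational approximation and a limit then handle real capacities.

This paper proves the same theorem by allocating time to *relays* rather than to links. Every relay is given the time split that is optimal for its own two links, regardless of the rest of the network. Neighboring relays will in general disagree about how long their common link should be active. The main observation is that this disagreement need not be resolved. If the two reserved intervals are nested, then the link carries the smaller of the two single-relay rates, which is all that the theorem requires.

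**Related Work.** The approximate capacity is the cut-set bound with independent inputs and a fixed schedule. Its distance from the Shannon capacity is bounded by a function of $N$ alone [2], [3]. The existence of optimal simple schedules was conjectured for diamond networks in [4] and proved for general topologies in [5]. HD cascades with fixed schedules were studied earlier by Khojastepour et al. [6], to whom [7, Sec. I-A] attributes their capacity. We claim no novelty for the formula.

The closest work is [1], whose edge-coloring scheduler is also taken up in [8]. Our use of parity comes from [1], where odd and even links receive colors from opposite ends of the palette. Polynomial-time link scheduling on general graphs, by heavier tools, appears in [9] and [10]. Two further ingredients are classical: the optimal time split for one relay, and the fact that two events of given probabilities overlap most when nested (the upper Fréchet bound). The contribution here is the proof obtained by combining these at each relay. Our comparisons refer to the text of [1]; we have not examined the proofs in [6] or in the journal version [11].

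**Paper Organization.** Section II fixes the model. Section III states the theorem, proves the converse and compares the argument with that of [1]. Section IV passes from cuts to links. Section V constructs the schedule and computes its rate, and Section VI concludes. No cited result is used in the proof.

## II. System Model

The line network $\mathcal L$ has a source (node $0$), relays $1,\dots,N$ with $N\ge1$, and a destination (node $N+1$). We write $[a:b]=\{a,\dots,b\}$, which is empty if $a>b$. For $i\in[1:N+1]$, link $i$ joins node $i-1$ to node $i$, and there are no other links. Link $i$ is a complex Gaussian channel with gain $h_{i,i-1}$, unit input power and unit noise variance, so its capacity is
$$
\ell_i=\log\left(1+|h_{i,i-1}|^2\right).
$$

A *state* is a vector $s\in\{0,1\}^N$, in which $s_i=0$ means that relay $i$ listens and $s_i=1$ that it transmits. A *schedule* $\lambda$ is a probability distribution on states. Let $(S_1,\dots,S_N)$ have distribution $\lambda$, and set $S_0=1$ and $S_{N+1}=0$. Link $i$ is *active* when node $i-1$ transmits and node $i$ listens. Its rate under $\lambda$ is thus
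$$
r_i(\lambda)=\ell_i\,\Pr(S_{i-1}=1,\ S_i=0). \tag{1}
$$

A *cut* is a set $\mathcal A\subseteq[1:N]$ of relays placed on the destination's side. Link $i$ *crosses* $\mathcal A$ if $i\in\mathcal A\cup\{N+1\}$ and $i-1\notin\mathcal A$. The rate of a schedule and the *approximate capacity* are, respectively,
$$
\mathsf C^\lambda_{\mathcal L}=\min_{\mathcal A\subseteq[1:N]}\ \sum_{i\text{ crosses }\mathcal A} r_i(\lambda),
\qquad
\mathsf C_{\mathcal L}=\max_\lambda\ \mathsf C^\lambda_{\mathcal L}. \tag{2}
$$
These are the definitions in [1, (3)–(5)], with the sums over states and over links interchanged.

**Definition 1.** A schedule is *simple* if at most $N+1$ states have positive probability. It is *optimal* if $\mathsf C^\lambda_{\mathcal L}=\mathsf C_{\mathcal L}$.

The input to the scheduling problem is $\ell_1,\dots,\ell_{N+1}$. As in [1], each arithmetic operation or comparison counts as one step.

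## III. Main Result and Discussion

The following is Theorem 1 of [1], together with the explicit schedule that proves it.

**Theorem 1.** *Let $\mathcal L$ be a Gaussian HD line network with $N\ge1$ relays and real link capacities $\ell_i\ge0$. Then*
$$
\mathsf C_{\mathcal L}=\min_{i\in[1:N]}c_i,\qquad c_i=\frac{\ell_i\,\ell_{i+1}}{\ell_i+\ell_{i+1}}, \tag{3}
$$
*where $0/0=0$, and an optimal simple schedule can be listed in $O(N^2)$ steps. If all $\ell_i>0$, one such schedule is given by the following rule on the time frame $[0,1)$:*

> *Relay $i$ listens during one interval of length $c_i/\ell_i$ and transmits during one interval of length $c_i/\ell_{i+1}$. It listens first if $i$ is odd, and transmits first if $i$ is even.*

**Converse.** For $i\in[1:N+1]$, the cut $[i:N]$ is crossed by link $i$ and by no other link. Hence every schedule satisfies
$$
\mathsf C^\lambda_{\mathcal L}\le r_i(\lambda),\qquad i\in[1:N+1]. \tag{4}
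$$
In particular, if some $\ell_i=0$, then both sides of (3) vanish and any single state is an optimal simple schedule. From now on, all $\ell_i$ are positive, so that
$$
\frac{c_i}{\ell_i}+\frac{c_i}{\ell_{i+1}}=1,\qquad i\in[1:N]. \tag{5}
$$
Fix a schedule $\lambda$ and a relay $i$. By (5), either $\Pr(S_i=0)\le c_i/\ell_i$ or $\Pr(S_i=1)\le c_i/\ell_{i+1}$. By (1), the first case gives $r_i(\lambda)\le c_i$ and the second gives $r_{i+1}(\lambda)\le c_i$. In both cases (4) yields $\mathsf C^\lambda_{\mathcal L}\le c_i$. Therefore $\mathsf C_{\mathcal L}\le\min_{i\in[1:N]}c_i$.

Two remarks precede the proof of achievability, which does not depend on them.

**Remark 1. What has been simplified?** The common multiple, the multigraph, the coloring, the color-grouping algorithm and the approximation lemma of [1] are all absent. Part of this saving could be had by rescaling the color intervals of [1]: one would give link $i$ an interval of length $(\min_j c_j)/\ell_i$, at alternating ends of the frame. Even that streamlined argument has to:

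1. find the global bottleneck before the schedule can be defined;
2. verify that the intervals of adjacent links are disjoint;
3. convert sets of active links into relay states, including for idle relays;
4. show that two interval endpoints coincide at the bottleneck, since $N+1$ links could otherwise split the frame into $N+2$ pieces.

The rule in Theorem 1 needs none of these steps. It prescribes the mode of each relay directly, so the HD constraint holds by definition, and it has only $N$ switching times to begin with. The one fact to be checked in their place is that two intervals with the same start, or the same end, are nested.

**Remark 2. What does the rule give beyond the original statement?**

1) The *schedule* is local. Given a common frame clock, a relay needs only its parity and the capacities of its two links. A change in one link capacity moves at most two switching times. In [1], the value (3) is computed distributively, but the schedule is built from network-wide quantities.

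2) The schedule is exactly optimal for irrational capacities. For these, the procedure in [1, Sec. V-C] returns a schedule within a prescribed $\varepsilon>0$ of the optimum.

## IV. From Cuts to Links

Every cut $\mathcal A$ is crossed by at least one link, namely link $i=\min(\mathcal A\cup\{N+1\})$. Since link rates are non-negative, each sum in (2) is at least the smallest link rate. Together with (4), this gives
$$
\mathsf C^\lambda_{\mathcal L}=\min_{i\in[1:N+1]}r_i(\lambda), \tag{6}
$$
an identity that also appears in [1, Sec. IV].

## V. An Optimal Simple Schedule with One Switch per Relay

By (5), the two intervals that the rule in Theorem 1 assigns to a relay partition the frame. We take them closed on the left and open on the right. The rule thus specifies a state at every instant. Let $\lambda^\star_s$ be the total time spent in state $s$.

### A. Listing the States

Relay $i$ changes mode once inside the frame, at time
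$$
t_i=\begin{cases}c_i/\ell_i, & i\text{ odd},\\[2pt] c_i/\ell_{i+1}, & i\text{ even}.\end{cases}
$$
These $N$ times divide the frame into at most $N+1$ intervals, on each of which the state is constant. Hence $\lambda^\star$ is simple. It is listed in two steps.

**Step 1.** Compute the times $t_i$ and sort them as $\tau_1\le\dots\le\tau_N$, breaking ties arbitrarily. Set $\tau_0=0$ and $\tau_{N+1}=1$.

**Step 2.** Start from the state $0101\cdots$ and flip the relays one at a time in the sorted order. For $k\in[0:N]$, output the state reached after $k$ flips with weight $\tau_{k+1}-\tau_k$.

Step 1 takes $O(N\log N)$ operations. Step 2 writes $N+1$ states of $N$ bits each, which takes $O(N^2)$.

*Running example.* Take $(\ell_1,\ell_2,\ell_3,\ell_4)=(2,2,3,1)$, the example of [1]. Then $(c_1,c_2,c_3)=(1,\tfrac65,\tfrac34)$ and $(t_1,t_2,t_3)=(\tfrac12,\tfrac25,\tfrac14)$. The states are $010,\ 011,\ 001,\ 101$, with weights $\tfrac14,\ \tfrac3{20},\ \tfrac1{10},\ \tfrac12$.

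### B. Rate of the Schedule

The source transmits, and the destination listens, during the whole frame. To treat them like the relays, put $c_0=\ell_1$ and $c_{N+1}=\ell_{N+1}$, and note that $c_0\ge c_1$ and $c_{N+1}\ge c_N$.

Fix a link $i\in[1:N+1]$. Node $i-1$ transmits during an interval of length $c_{i-1}/\ell_i$, and node $i$ listens during an interval of length $c_i/\ell_i$. If $i$ is odd, both intervals start at $0$. If $i$ is even, both end at $1$. In either case one contains the other, so the link is active exactly during the shorter one. By (1),
$$
r_i(\lambda^\star)=\ell_i\,\min\left\{\frac{c_{i-1}}{\ell_i},\frac{c_i}{\ell_i}\right\}=\min\{c_{i-1},c_i\}. \tag{7}
$$
Substituting (7) into (6) gives
$$
\mathsf C^{\lambda^\star}_{\mathcal L}=\min_{i\in[0:N+1]}c_i=\min_{i\in[1:N]}c_i .
$$
This meets the converse and completes the proof of Theorem 1. ∎

*Running example.* The four links are active for fractions $\tfrac12,\tfrac12,\tfrac14,\tfrac34$ of the frame. Their rates are $1,1,\tfrac34,\tfrac34$, as (7) predicts, and $\mathsf C_{\mathcal L}=\tfrac34$.

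## VI. Conclusion

We gave a direct proof of the closed-form approximate capacity of Gaussian HD line networks and of the $O(N^2)$ construction of an optimal simple schedule. No relay can support more than its single-relay rate $c_i$. When the relays keep their single-relay time splits and alternate the order of listening and transmitting, each link carries the smaller of the rates of its two ends. The bound of $N+1$ states follows because each of the $N$ relays switches once within the frame.

## References

[1] Y. H. Ezzeldin, M. Cardone, C. Fragouli, and D. Tuninetti, "Efficiently finding simple schedules in Gaussian half-duplex relay line networks," arXiv:1701.04426, 2017.

[2] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[3] M. Cardone, D. Tuninetti, R. Knopp, and U. Salim, "Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem," arXiv:1304.5790, 2013.

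[4] S. Brahma, A. Özgür, and C. Fragouli, "Simple schedules for half-duplex networks," in *Proc. IEEE ISIT*, 2012.

[5] M. Cardone, D. Tuninetti, and R. Knopp, "The approximate optimality of simple schedules for half-duplex multi-relay networks," in *Proc. IEEE ITW*, 2015; arXiv:1410.7174.

[6] M. A. Khojastepour, A. Sabharwal, and B. Aazhang, "On the capacity of 'cheap' relay networks," in *Proc. CISS*, 2003; and "On capacity of Gaussian 'cheap' relay channel," in *Proc. IEEE GLOBECOM*, 2003, pp. 1776–1780.

[7] L. Ong, M. Motani, and S. J. Johnson, "On capacity and optimal scheduling for the half-duplex multiple-relay channel," arXiv:1207.3850, 2012.

[8] X. Song and G. Caire, "Queue-aware beam scheduling for half-duplex mmWave relay networks," arXiv:2001.05586, 2020.

[9] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[10] Y. H. Ezzeldin, M. Cardone, C. Fragouli, and G. Caire, "Polynomial-time capacity calculation and scheduling for half-duplex 1-2-1 networks," arXiv:1901.02933, 2019.

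[11] Y. H. Ezzeldin, M. Cardone, C. Fragouli, and D. Tuninetti, "The approximate capacity of half-duplex line networks," *IEEE Trans. Inf. Theory*, 2020.
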